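\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{Tr}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\las}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\val}[1]{\langle #1\rangle}

\title{An Optimal Product-State Approximation for Quantum Max Cut\\ from the Assignment Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Parekh and Thompson that Quantum Max Cut has a $1/2$-approximation by product states, measured against the second level of the quantum Lasserre hierarchy. The original proof combines Gaussian rounding, estimates on a hypergeometric function, and a nonlinear monogamy of entanglement constraint. Ours needs only the linear star bound, which we prove in a few lines, and Birkhoff's theorem on doubly stochastic matrices. The new step turns any permutation of the qubits into a product state, with no loss on odd cycles. The resulting algorithm is deterministic, solves no semidefinite program, and uses $O(n^3)$ arithmetic operations. The argument extends to positive $2$-local terms without $1$-local parts, where the original analysis relied on a numerical search.
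\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Computing the largest eigenvalue of a $2$-local Hamiltonian is a $\mathsf{QMA}$-hard counterpart of classical constraint satisfaction, and product states are the most basic candidates for an approximate solution. When every term is positive semidefinite, Gharibian and Kempe~\cite{GK12} showed that some product state has at least half the maximum energy. Their argument starts from an optimal entangled state, so it does not say how to find that product state efficiently. We show that in the best-studied case it is enough to solve an assignment problem.

\paragraph{Quantum Max Cut.}
An instance of Quantum Max Cut (QMC) is a graph with weights $w_{ij}\ge 0$ and one qubit per vertex. Its Hamiltonian is $H=\sum_{ij\in E}w_{ij}(\Id-X_iX_j-Y_iY_j-Z_iZ_j)/4$. A single edge shows that product states cannot guarantee a ratio above $\frac12$. Gharibian and Parekh~\cite{GP19} reached $0.498$ by Gaussian rounding of the first level of the quantum Lasserre hierarchy of semidefinite programs (SDPs). Parekh and Thompson~\cite[Theorem~1]{PT22} closed the gap: they obtained ratio $\frac12$ even against the value $\nu_2(H)\ge\lambda_{\max}(H)$ of the second level, $\las_2$.

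Their algorithm solves $\las_2$, anti-aligns the edges whose relaxed value exceeds the threshold $0.911$, and applies Gaussian rounding to the remaining qubits. The analysis has three types of edge. One type requires the hypergeometric formula of Bri\"et, de Oliveira Filho, and Vallentin~\cite{BOV14}, a bound on its derivative, and a numerical evaluation. Another requires a nonlinear constraint on triangles, exploited through an explicit dual SDP solution.

\paragraph{Main result.}
We prove the Parekh--Thompson theorem with a different algorithm and none of these ingredients.

\begin{theorem}\label{thm:main}
Given a QMC Hamiltonian $H$ on $n$ qubits, one can find a pure product state $\rho$ with
\[
\tr[H\rho]\ \ge\ \tfrac12\,\nu_2(H)\ \ge\ \tfrac12\,\lambda_{\max}(H),
\]
deterministically and with $O(n^3)$ arithmetic operations.
\end{theorem}

The complete proof is in Section~\ref{sec:proof}. Its only outside inputs are Birkhoff's theorem and, for the running time, the Hungarian method.

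\paragraph{New rounding of permutations.}
Let $\pi$ be a permutation of the qubits. Attach to each $i$ a coordinate vector $a_i\in\R^3$ and a random sign $\eps_i$, so that neighbors on a cycle of $\pi$ have different coordinate vectors. If $\pi$ moves $i$, give qubit $i$ the Bloch vector
\[
u_i=\frac{\eps_ia_i-\eps_{\pi(i)}a_{\pi(i)}}{\sqrt2}.
\]
Each arc $i\to\pi(i)$ then contributes $-\frac12$ to the correlation of its two ends, and all other pairs are uncorrelated. For a permutation of maximum weight, the expected energy is exactly half of a known upper bound on $\nu_2(H)$.

\paragraph{Extension to positive $2$-Local Hamiltonian.}
Parekh and Thompson also treat arbitrary positive terms without $1$-local parts. There, one step of their analysis is checked on a numerical mesh and is not formally proved. Appendix~\ref{sec:positive} adapts our rounding to prove the ratio $\frac12$ in that setting.

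\paragraph{Related work.}
Our upper bound is not new. It rests on the \emph{star bound}, which goes back to Lieb and Mattis~\cite{LM62}, was applied to QMC by Anshu, Gosset, and Morenz~\cite{AGM20}, and was established for $\las_2$ in~\cite{PT21}. We prove it by squaring the star Hamiltonian, as in~\cite{TRZ23} and~\cite[Lemma~3.4]{JKK24}. Lee and Parekh~\cite{LP24} observed that the star bound makes the excess edge energies a fractional matching; see also~\cite[Lemma~2]{ALM25}. The passage from fractional matchings to permutations is classical~\cite{S03}. Giving independent random signs to the pairs of a matching is also a known device~\cite{BGKT19,PT22}, and it is what our rounding does on cycles of length two. Matching algorithms that avoid SDPs are analyzed in~\cite{JKK24}, but they output entangled pairs. Our contribution is the lossless rounding of longer cycles to product states, which we have not seen elsewhere.

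The closest alternative route uses integral matchings. Let $W$ be the total edge weight and $M$ the maximum weight of a matching. Anti-aligning the pairs of that matching earns $(W+M)/4$. Apte, Parekh, and Sud~\cite{APS25} reduced the inequality $\lambda_{\max}(H)\le(W+M)/2$, by a polyhedral argument, to a conjecture on the spectra of token graphs. Bakshi, Basu, Kothari, and Li~\cite{BBKL26} proved the conjecture. Together these papers imply ratio $\frac12$ against $\lambda_{\max}(H)$. That route needs a spectral bound for every graph, where ours needs one only for stars. It also does not give the guarantee against $\las_2$: the matching bound is imposed in~\cite{APS25} by adding constraints to the relaxation. For $\las_2$ itself, the bounds of~\cite{LP24} and~\cite{GSS25} have $\frac54M$ and $\frac{11}{10}M$ in place of $M$, which falls short of $\frac12$.

\paragraph{Open questions.}
Can a combinatorial algorithm attain the Gharibian--Kempe bound when the terms have $1$-local parts? Is our product state a useful starting point for algorithms that go on to add entanglement?

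\section{Preliminaries}\label{sec:prelim}

Graphs are simple and have vertex set $[n]=\{1,\dots,n\}$. We regard the weights as a symmetric matrix, with $w_{ij}=0$ when $i=j$ or $ij\notin E$. For a permutation $\pi$ of $[n]$, possibly with fixed points, put
\[
w(\pi):=\sum_{i=1}^n w_{i\pi(i)},\qquad\text{and let}\qquad W:=\sum_{ij\in E}w_{ij}.
\]
We write $\mathbf 1[\cdot]$ for an indicator and $X_i,Y_i,Z_i$ for the Pauli matrices on qubit $i$. A \emph{Pauli polynomial of degree at most $2$} is a real linear combination of tensor products of Pauli matrices, each acting nontrivially on at most two qubits. The two textbook results that we use are stated in Appendix~\ref{sec:previous}.

\subsection{Problem Statement}

\begin{definition}[Quantum Max Cut]
For all $i\ne j$, let
\[
K_{ij}:=X_iX_j+Y_iY_j+Z_iZ_j,\qquad H_{ij}:=\frac{\Id-K_{ij}}4 .
\]
A \emph{QMC Hamiltonian} is $H=\sum_{ij\in E}w_{ij}H_{ij}$ with $w_{ij}\ge0$.
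\end{definition}

A pure product state is specified by unit \emph{Bloch vectors} $u_1,\dots,u_n\in\R^3$. The state and its edge energies are
\begin{equation}\label{eq:bloch}
\rho=\prod_{i=1}^n\frac{\Id+u_i(1)X_i+u_i(2)Y_i+u_i(3)Z_i}{2},
\qquad
\tr[H_{ij}\rho]=\frac{1-u_i\cdot u_j}{4}.
\end{equation}
This energy is at most $\frac12$, whereas the singlet $(|01\rangle-|10\rangle)/\sqrt2$ has energy $1$. Hence the constant in Theorem~\ref{thm:main} is optimal.

\subsection{Quantum Lasserre Hierarchy}

We need only the second level of the hierarchy of~\cite{PNA10}, in the form used in~\cite{PT22}.

\begin{definition}[The relaxation $\las_2$]\label{def:L2}
A feasible solution of $\las_2$, or \emph{pseudo-density}, is a Hermitian operator $\widetilde\rho$ on $n$ qubits whose values $\val{A}:=\tr[\widetilde\rho A]$ satisfy
\[
\val{\Id}=1,\qquad \val{P^2}\ge0\quad\text{for every Pauli polynomial $P$ of degree at most $2$.}
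\]
The maximum of $\val H$ over pseudo-densities is denoted $\nu_2(H)$.
\end{definition}

Every quantum state is feasible, so $\nu_2(H)\ge\lambda_{\max}(H)$. Solutions of the real or complex vector program for $\las_2$ also obey these conditions, so our bounds apply to those formulations. Applying positivity to $P-\val P\Id$ gives
\begin{equation}\label{eq:variance}
\val P^2\le\val{P^2}.
\end{equation}

\section{Algorithm and Analysis Overview}\label{sec:overview}

\subsection{Approximation Algorithm}

We state the algorithm with random signs, which are removed in the proof of Theorem~\ref{thm:main}.

\begin{mdframed}
\begin{algorithm}[Product states from a maximum-weight permutation]\label{alg:main}
\mbox{}\\[1ex]
\emph{Input}: The weights $w_{ij}$ of a QMC Hamiltonian.
\begin{enumerate}
\item Find a permutation $\pi$ of $[n]$ maximizing $w(\pi)$.
\item For $i=1,\dots,n$, let $a_i$ be one of the three coordinate vectors of $\R^3$, different from any already given to $\pi(i)$ or $\pi^{-1}(i)$.
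\item Draw independent uniform signs $\eps_1,\dots,\eps_n\in\{\pm1\}$.
\item Output the product state $\rho$ with Bloch vectors
\[
u_i:=\frac1{\sqrt2}
\begin{cases}
\eps_ia_i-\eps_{\pi(i)}a_{\pi(i)}&\text{if }\pi(i)\ne i,\\
\eps_i\,(1,1,0)&\text{if }\pi(i)=i.
\end{cases}
\]
\end{enumerate}
\end{algorithm}
\end{mdframed}

Step 2 excludes at most two of the three choices. It ensures that $a_i\perp a_{\pi(i)}$ whenever $\pi(i)\neq i$, so every $u_i$ is a unit vector.

\subsection{Technical Overview}

The analysis compares both the output and the relaxation with the weight of a permutation.

\begin{fact}[Rounding]\label{fact:round}
The output of Algorithm~\ref{alg:main} satisfies $\Ex\tr[H\rho]=\frac14W+\frac18w(\pi)$.
\end{fact}

\begin{fact}[Upper bound]\label{fact:upper}
Every QMC Hamiltonian satisfies $\nu_2(H)\le\frac12W+\frac14\max_\pi w(\pi)$.
\end{fact}

The unweighted triangle shows why we use several axes. Fact~\ref{fact:upper} gives the bound $\frac94$, while states with collinear Bloch vectors earn at most $1$. Algorithm~\ref{alg:main} picks a $3$-cycle, produces three vectors at mutual angles of $120^\circ$, and earns exactly $\frac98$.

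\paragraph{Organization.}
Section~\ref{sec:rounding} proves Fact~\ref{fact:round} and deduces Theorem~\ref{thm:main} from the two facts. Section~\ref{sec:star} proves Fact~\ref{fact:upper}. Appendix~\ref{sec:positive} contains the extension, which the main proof does not use.

\section{Product-state Approximation for Quantum Max Cut}\label{sec:proof}

\subsection{Performance of the Rounding}\label{sec:rounding}

\begin{proof}[Proof of Fact~\ref{fact:round}]
Let $i\ne j$. We claim that
\begin{equation}\label{eq:corr}
\Ex[u_i\cdot u_j]=-y_{ij},\qquad\text{where}\quad y_{ij}:=\frac{\mathbf 1[\pi(i)=j]+\mathbf 1[\pi(j)=i]}2 .
\end{equation}
We use only that $\Ex[\eps_k\eps_l]=\mathbf 1[k=l]$. The sign of a fixed point occurs in no other Bloch vector, so both sides vanish if $\pi$ fixes $i$ or $j$. Otherwise, expand
\[
u_i\cdot u_j=\tfrac12\big(\eps_ia_i-\eps_{\pi(i)}a_{\pi(i)}\big)\cdot\big(\eps_ja_j-\eps_{\pi(j)}a_{\pi(j)}\big).
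\]
Since $i\ne j$ and $\pi(i)\ne\pi(j)$, only the two cross terms can have nonzero expectation, and they give~\eqref{eq:corr}. By~\eqref{eq:bloch},
\[
\Ex\tr[H\rho]=\sum_{ij\in E}w_{ij}\,\frac{1+y_{ij}}4=\frac W4+\frac{w(\pi)}8.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Because $\pi$ has maximum weight, Facts~\ref{fact:round} and~\ref{fact:upper} give $\Ex\tr[H\rho]\ge\frac12\nu_2(H)$.

To remove the randomness we use the standard pairwise independent signs. Take $m$ with $n<2^m\le2n$, identify each $i\in[n]$ with its binary expansion in $\{0,1\}^m$, and set $\eps_i=(-1)^{t\cdot i}$ for a uniform $t\in\{0,1\}^m$. Then $\Ex[\eps_k]=0$ and $\Ex[\eps_k\eps_l]=\mathbf 1[k=l]$, so Fact~\ref{fact:round} still holds. We try every $t$ and keep the best state. The vectors $\sqrt2\,u_i$ are integral, so each energy is computed exactly from~\eqref{eq:bloch} in $O(n^2)$ operations. Step~1 takes $O(n^3)$ operations by the Hungarian method (Lemma~\ref{lem:hungarian}).
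\end{proof}

\subsection{Monogamy of Entanglement on a Star}\label{sec:star}

Fix a pseudo-density, and write $\mu_{ij}:=\val{H_{ij}}$ for all $i\ne j$.

\begin{lemma}[Star bound~\cite{PT21}]\label{lem:star}
For every vertex $i$ and every $S\subseteq[n]\setminus\{i\}$, we have $\sum_{j\in S}(2\mu_{ij}-1)\le1$.
\end{lemma}

\begin{proof}
For distinct $i,j,k$,
\[
K_{ij}^2=3\Id-2K_{ij},\qquad K_{ij}K_{ik}+K_{ik}K_{ij}=2K_{jk}.
\]
The first identity holds because the product of any two of $X_iX_j$, $Y_iY_j$, $Z_iZ_j$ is minus the third. The second holds because distinct Pauli matrices on qubit $i$ anticommute. The first implies $H_{jk}=H_{jk}^2$, so $\mu_{jk}\ge0$, that is, $\val{K_{jk}}\le1$.

Let $d=|S|$ and $P=\Id+\sum_{j\in S}K_{ij}$. The two identities give
\[
P^2=(3d+1)\Id+2\sum_{\substack{j,k\in S\\ j<k}}K_{jk},
\qquad\text{so}\qquad
\val{P^2}\le3d+1+d(d-1)=(d+1)^2 .
\]
By~\eqref{eq:variance}, $-(d+1)\le\val P=d+1-4\sum_{j\in S}\mu_{ij}$, which rearranges to the claim.
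\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:upper}]
For $i\ne j$ put $x_{ij}:=\max\{0,\,2\mu_{ij}-1\}$. Lemma~\ref{lem:star}, with $S=\{j\neq i:x_{ij}>0\}$, gives $\sum_{j\ne i}x_{ij}\le1$. Setting $x_{ii}:=1-\sum_{j\ne i}x_{ij}$ therefore makes $x$ a symmetric doubly stochastic matrix. By Birkhoff's theorem (Lemma~\ref{lem:birkhoff}), $x$ is a convex combination of permutation matrices. Hence
\[
\val H\le\sum_{ij\in E}w_{ij}\,\frac{1+x_{ij}}2
=\frac W2+\frac14\sum_{i,j=1}^n w_{ij}x_{ij}
\le\frac W2+\frac14\max_\pi w(\pi).\qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}[Edge-by-edge guarantee]
The rounding in~\cite{PT22} earns at least $\mu_{ij}/2$ in expectation on each edge of a given $\las_2$ solution. Ours does too if Step~1 draws $\pi$ from a Birkhoff decomposition of $x$. Then $\Ex[y_{ij}]=x_{ij}$, and edge $ij$ earns exactly $(1+x_{ij})/4=\max\{\frac14,\frac12\mu_{ij}\}$ in expectation.
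\end{remark}

\appendix

\section{Positive Hamiltonians}\label{sec:positive}

Let $\sigma_i$ be the column $(X_i,Y_i,Z_i)^T$. A \emph{positive strictly quadratic} Hamiltonian is $H=\sum_{ij\in E}Q_{ij}$, where
\[
Q_{ij}=c_{ij}\Id-\sigma_i^TC_{ij}\sigma_j\succeq0,\qquad c_{ij}\in\R,\quad C_{ij}\in\R^{3\times3}.
\]
The weights are absorbed into the terms. In this appendix only, we assume exact real arithmetic, including square roots and singular value decompositions of $3\times3$ matrices.

\begin{theorem}\label{thm:positive}
Given a positive strictly quadratic Hamiltonian $H$, one can deterministically find a pure product state $\rho$ with $\tr[H\rho]\ge\frac12\nu_2(H)$, using $O(n^3)$ such operations.
\end{theorem}

As in~\cite{PT22}, we compare each term with a rotated singlet. Recall that for $O\in SO(3)$, the triple $O\sigma_j$ is the conjugate of $\sigma_j$ by a unitary on qubit $j$, so it obeys the Pauli relations. In statements about one term, eigenvalues and traces refer to its two qubits.

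\begin{lemma}\label{lem:sandwich}
Let $\alpha_{ij}\ge\beta_{ij}$ be the two largest eigenvalues of $Q_{ij}$, counted with multiplicity. There is an $O_{ij}\in SO(3)$ such that $\Pi_{ij}:=(\Id-\sigma_i^TO_{ij}\sigma_j)/4$ satisfies
\[
\alpha_{ij}\Pi_{ij}\ \preceq\ Q_{ij}\ \preceq\ \beta_{ij}\Id+(\alpha_{ij}-\beta_{ij})\Pi_{ij}.
\]
\end{lemma}

\begin{proof}
Adjusting signs in a singular value decomposition, write $C_{ij}=U\operatorname{diag}(t_1,t_2,t_3)V^T$ with $U,V\in SO(3)$ and $t_1\ge t_2\ge|t_3|$. In terms of the triples $U^T\sigma_i$ and $V^T\sigma_j$, the term reads $c_{ij}\Id-t_1X\otimes X-t_2Y\otimes Y-t_3Z\otimes Z$. This operator is diagonal in the Bell basis. The singlet has eigenvalue $c_{ij}+t_1+t_2+t_3$, and the other three eigenvalues are smaller by the amounts $2(t_k+t_l)\ge0$, $k<l$. So with $O_{ij}=UV^T$, the operator $\Pi_{ij}$ projects onto a top eigenvector of $Q_{ij}$. Both inequalities follow from the spectral decomposition of $Q_{ij}\succeq0$.
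\end{proof}

Put $O_{ji}:=O_{ij}^T$, so that $\Pi_{ji}=\Pi_{ij}$, and put $g_{ij}=g_{ji}:=\alpha_{ij}-\beta_{ij}$. If $i=j$ or $ij\notin E$, let $g_{ij}=0$ and let $O_{ij}$ be the identity. Define $g(\pi):=\sum_ig_{i\pi(i)}$ and $T:=\sum_{ij\in E}(\alpha_{ij}+\beta_{ij})$.

\begin{mdframed}
\begin{algorithm}[Product states for positive strictly quadratic Hamiltonians]\label{alg:positive}
\mbox{}\\[1ex]
\emph{Input}: The terms $Q_{ij}$.
\begin{enumerate}
\item Compute the $O_{ij}$ and $g_{ij}$, and find a permutation $\pi$ maximizing $g(\pi)$.
\item Choose unit vectors $a_1,\dots,a_n\in\R^3$ with $a_i\perp O_{i\pi(i)}a_{\pi(i)}$ whenever $\pi(i)\ne i$.
\item Draw pairwise independent uniform signs $\eps_1,\dots,\eps_n$.
\item Output the product state $\rho$ with $u_i:=(\eps_ia_i-\eps_{\pi(i)}O_{i\pi(i)}a_{\pi(i)})/\sqrt2$ if $\pi(i)\ne i$, and $u_i:=\eps_ia_i$ otherwise.
\end{enumerate}
\end{algorithm}
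\end{mdframed}

In Step 2 the vectors can be chosen one at a time, since the earlier choices impose at most two homogeneous linear equations on the next vector in $\R^3$. The $u_i$ are again unit vectors.

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
\emph{Generalization of Fact~\ref{fact:round}.}
Fix an edge $ij$. For a unit vector $b\in\R^3$, let
\[
\eta(b):=\frac{\Id-\sigma_i^TO_{ij}bb^T\sigma_j}4 .
\]
The subtracted operator is a tensor product of two traceless observables with eigenvalues $\pm1$, so $\eta(b)$ is a two-qubit state. Moreover $\tr[\Pi_{ij}\eta(b)]=(1+\tr[O_{ij}^TO_{ij}bb^T])/4=\frac12$. Lemma~\ref{lem:sandwich} therefore gives $\tr[Q_{ij}\eta(b)]\ge\alpha_{ij}/2$.

We have $\Ex[u_i]=\Ex[u_j]=0$. Expanding as for~\eqref{eq:corr},
\[
\Ex[u_iu_j^T]=-\tfrac12\mathbf 1[\pi(i)=j]\,O_{ij}a_ja_j^T-\tfrac12\mathbf 1[\pi(j)=i]\,a_i(O_{ji}a_i)^T .
\]
Thus the expected state of qubits $i$ and $j$ is
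\[
(1-y_{ij})\,\frac{\Id}{4}+\tfrac12\mathbf 1[\pi(i)=j]\,\eta(a_j)+\tfrac12\mathbf 1[\pi(j)=i]\,\eta(O_{ji}a_i).
\]
Since $\tr Q_{ij}\ge\alpha_{ij}+\beta_{ij}$ and $y_{ij}\le 1$, its energy is at least
\[
(1-y_{ij})\frac{\alpha_{ij}+\beta_{ij}}4+y_{ij}\frac{\alpha_{ij}}2=\frac{\alpha_{ij}+\beta_{ij}+g_{ij}y_{ij}}4 .
\]
Summing over the edges gives $\Ex\tr[H\rho]\ge\frac14T+\frac18g(\pi)$.

\emph{Generalization of Fact~\ref{fact:upper}.}
Fix a pseudo-density. For a given center $i$, the proof of Lemma~\ref{lem:star} applies with each leaf triple $\sigma_j$ replaced by $O_{ij}\sigma_j$. That lemma therefore holds with $\val{\Pi_{ij}}$ in place of $\mu_{ij}$. As before, the numbers $x_{ij}:=\max\{0,2\val{\Pi_{ij}}-1\}$ are the off-diagonal entries of a symmetric doubly stochastic matrix.

A positive semidefinite operator on two qubits is the square of a Pauli polynomial of degree at most $2$. Hence $\val{\cdot}$ respects the upper bound of Lemma~\ref{lem:sandwich}, and
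\[
\val{Q_{ij}}\le\beta_{ij}+g_{ij}\frac{1+x_{ij}}2=\frac{\alpha_{ij}+\beta_{ij}+g_{ij}x_{ij}}2 .
\]
Summing and applying Birkhoff's theorem gives $\nu_2(H)\le\frac12T+\frac14g(\pi)\le2\,\Ex\tr[H\rho]$.

Finally, we keep the best of the at most $2n$ sign vectors from the proof of Theorem~\ref{thm:main}. The operation count is the same as there.
\end{proof}

\section{Results Used from Previous Work}\label{sec:previous}

Proofs of both statements can be found in~\cite{S03}.

\begin{lemma}[Birkhoff's theorem~\cite{B46}]\label{lem:birkhoff}
A nonnegative $n\times n$ matrix whose rows and columns all sum to $1$ is a convex combination of permutation matrices. For a rational matrix, such a combination can be found in polynomial time.
\end{lemma}

\begin{lemma}[Hungarian method~\cite{K55,S03}]\label{lem:hungarian}
Given an $n\times n$ matrix $w$, a permutation maximizing $\sum_iw_{i\pi(i)}$ can be found with $O(n^3)$ additions, subtractions, and comparisons. For rational $w$ this takes polynomial time.
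\end{lemma}

\end{document}
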